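# ON A LYAPUNOV FUNCTION FOR LEAST-CHANGE SECANT UPDATE METHODS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Martínez (Math. Comp. **59** (1992), 457–481) showed that the local convergence theorems of Dennis and Walker for direct and inverse, fixed-scale and rescaled least-change secant updates are special cases of his own general theorems. We give a short, self-contained proof of this result, including the general theorems. Both linear convergence and convergence at the ideal rate are obtained from one function, which cannot increase at a step that contracts the error near the solution. The hypotheses are no stronger than those used in Martínez's proof. As there, the accuracy of a rescaled update is measured in a norm comparable to a fixed one; an example shows that an arbitrary weighted norm would not suffice.

## 1. INTRODUCTION

A quasi-Newton method for a system $F(x)=0$ of $n$ equations in $n$ unknowns takes steps

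$$x_{k+1}=x_k-B_k^{-1}F(x_k),$$

in which $B_k$ stands in for the Jacobian. In a least-change secant update method, $B_k$ is built from a parameter $E_k$, and $E_{k+1}$ is the orthogonal projection of $E_k$ onto a linear manifold determined by the last step. Broyden's two methods and the PSB, DFP and BFGS methods are examples.

The local theory has two aims. One is linear convergence to a solution $x_*$ from good initial data. The other is to show that a linearly convergent sequence attains the "ideal" rate, that of the iteration with a certain constant matrix $B_*$. When $B_*=F'(x_*)$, this means superlinear convergence.

The classical tools are bounded deterioration [2] for the first aim and the Dennis–Moré condition [5] for the second. Building on the description of the updates in [6], Dennis and Walker [7] reached both aims for four families of methods: direct or inverse, with a fixed or a rescaled norm. Martínez [10] gave an abstract theory, and proved in [11] that it contains the theorems on all four families. See also his survey [12].

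The proof in [11] estimates the sequence $E_k$ three times. An induction with geometric sums keeps it near its ideal value $E_*$. A lemma of [5] on perturbed recurrences bounds it when the initial data are arbitrary. A further argument, completed in [10], gives $E_{k+1}-E_k\to0$. The four families are then treated in turn, using results of [6] and [7] on the projections and a perturbation bound for Cholesky factors.

We replace the three estimates by one. For an explicit function $\Psi(x,E)\ge 1+\|E-E_*\|^2$, every step near $x_*$ that contracts the error by a given factor satisfies

$$\Psi(x_{k+1},E_{k+1})+\tfrac12\|E_{k+1}-E_k\|^2\le\Psi(x_k,E_k). \tag{1.1}$$

All three facts can be read off from (1.1). The four families are then handled by one lemma, which rests on the normal equations of a least squares problem. We use only linear algebra and elementary calculus, and no result from the references.

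The ingredients have precedents. The Pythagorean theorem underlies [7] and [10]. Squared error estimates appear in the analyses of Broyden's methods by Kelley and Sachs [8] and by Lin, Ye and Zhang [9]. Matrix potentials for BFGS and related formulas are used in [3, 14] and, with squared secant defects, in [1]. These five papers concern particular update formulas. Combettes and Vũ [4] study general projections in varying norms, with perturbations known in advance to be summable. Absorbing such perturbations into a monotone quantity is also an old device; see [13]. What we add is a single function of the pair $(x,E)$ that does this for the coupled iteration, at the generality of [11].

In §2 we prove (1.1) and Martínez's general theorems. In §§3 and 4 we deduce the Dennis–Walker theorems for direct and inverse methods, embedding the methods in the general scheme as in [11]. We do not revisit the two applications in [11, §§5 and 6], which rest on the general theorems.

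*Notation.* We fix any norm $|\cdot|$ on $\mathbb R^n$ and use the same symbol for the induced matrix norm; $|\cdot|_2$ is the usual length. All norms written $\|\cdot\|$ come from scalar products. We put

$$e_k=x_k-x_*,\qquad s_k=x_{k+1}-x_k,\qquad \sigma=\sigma(x,z)=\max\{|x-x_*|,|z-x_*|\}.$$

## 2. MARTÍNEZ'S LOCAL CONVERGENCE THEORY

Let $\Omega\subset\mathbb R^n$ be open, let $F:\Omega\to\mathbb R^n$, and let $X$ be a finite-dimensional real vector space with a norm $\|\cdot\|$. For distinct $x,z\in\Omega$ we are given a norm $\|\cdot\|_{xz}$ on $X$ and a linear manifold (a nonempty affine subspace) $V(x,z)\subset X$. Let $P_{xz}$ be the projection onto $V(x,z)$ in the norm $\|\cdot\|_{xz}$. Finally, let $\varphi:\mathcal O\to\mathbb R^{n\times n}$ be continuous on an open set $\mathcal O\subset\Omega\times X$. The iteration is

$$x_{k+1}=x_k-B_k^{-1}F(x_k),\qquad E_{k+1}=P_{x_kx_{k+1}}(E_k), \tag{2.1}$$

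$$B_0=\varphi(x_0,E_0),\qquad B_{k+1}\in\{\varphi(x_i,E_j): i,j\in\{k,k+1\}\}. \tag{2.2}$$

It is *well defined* if each $x_k$ lies in $\Omega$ and each $B_k$ exists and is nonsingular. It stops if $F(x_k)=0$. Asymptotic statements refer to sequences that do not stop.

The following assumptions are in force in this section. In the last two, $p,q>0$ and $c_1,c_2\ge0$ are constants, and $x,z$ are any distinct points of some ball $\Omega_0\subset\Omega$ centered at $x_*$.

**Assumption 1.** $F$ vanishes at $x_*\in\Omega$ and is differentiable there. We write

$$F(x)=J_*(x-x_*)+g(x),\qquad g(x)=o(|x-x_*|).$$

**Assumption 2.** There is $E_*$ with $(x_*,E_*)\in\mathcal O$ for which $B_*=\varphi(x_*,E_*)$ is nonsingular and $T=I-B_*^{-1}J_*$ satisfies $|T|\le r_*<1$.

**Assumption 3.** Some $G\in V(x,z)$ satisfies $\|G-E_*\|\le c_1\sigma^p$.

**Assumption 4.** With $\theta=1+c_2\sigma^q$, we have $\theta^{-1}\|E\|\le\|E\|_{xz}\le\theta\|E\|$ for all $E\in X$.

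These are implied by Assumptions 1–4 of [11], where $\mathcal O$ is a product and $F'$ satisfies a Hölder condition.

Given $r\in(0,1)$, put $\rho=r^{\min\{2p,q\}}$ and $\omega(t)=2c_1^2t^{2p}+4c_2t^q$, so that $\omega(rt)\le\rho\,\omega(t)$. Define

$$\Psi(x,E)=\bigl(1+\|E-E_*\|^2\bigr)\exp\frac{\omega(|x-x_*|)}{1-\rho}.$$

**Lemma 2.1.** *Let $x\in\Omega_0\setminus\{x_*\}$ and $|z-x_*|\le r|x-x_*|$. For every $E\in X$, the point $E_+=P_{xz}(E)$ satisfies*

$$\Psi(z,E_+)+\tfrac12\|E_+-E\|^2\le\Psi(x,E).$$

*Proof.* Write $E-E_*=Y+R$, with $Y$ parallel and $R$ orthogonal to $V(x,z)$ for the norm $\|\cdot\|_{xz}$. The vector $Z=P_{xz}(E_*)-E_*$ is also orthogonal to $V(x,z)$. Since $E_+=P_{xz}(E_*)+Y$, we have

$$E_+-E_*=Y+Z,\qquad E_+-E=Z-R.$$

The Pythagorean theorem and the inequality $\frac12\|Z-R\|_{xz}^2\le\|Z\|_{xz}^2+\|R\|_{xz}^2$ give

$$\|E_+-E_*\|_{xz}^2+\tfrac12\|E_+-E\|_{xz}^2\le\|Y\|_{xz}^2+\|R\|_{xz}^2+2\|Z\|_{xz}^2=\|E-E_*\|_{xz}^2+2\|Z\|_{xz}^2 .$$

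Here $\|Z\|_{xz}\le\|G-E_*\|_{xz}\le\theta c_1\sigma^p$, and $\sigma=|x-x_*|$. Passing to the fixed norm and adding $1$, we get

$$\begin{aligned}
1+\|E_+-E_*\|^2+\tfrac12\|E_+-E\|^2&\le\theta^4\bigl(1+\|E-E_*\|^2+2c_1^2\sigma^{2p}\bigr)\\
&\le\bigl(1+\|E-E_*\|^2\bigr)\exp\omega(\sigma).
\end{aligned}$$

Now multiply by $\exp\bigl(\omega(|z-x_*|)/(1-\rho)\bigr)$, which lies between $1$ and $\exp\bigl(\rho\,\omega(\sigma)/(1-\rho)\bigr)$. $\square$

The monotonicity of $\Psi$ gives linear convergence.

**Theorem 2.2.** *For every $r\in(r_*,1)$ there are $\varepsilon,\delta>0$ with the following property. If $|e_0|\le\varepsilon$ and $\|E_0-E_*\|\le\delta$, then the iteration (2.1)–(2.2) is well defined and*

$$|e_{k+1}|\le r|e_k|\quad\text{at every step.} \tag{2.3}$$

*The pairs $(x_k,E_k)$ stay in a compact subset of $\mathcal O$, and the sequences $B_k$ and $B_k^{-1}$ are bounded.*

*Proof.* Let $\Gamma=\{(x,E):|x-x_*|\le\eta,\ \|E-E_*\|\le\eta\}$. By Assumptions 1 and 2 and continuity, we can take $\eta>0$ so small that $\Gamma\subset\mathcal O\cap(\Omega_0\times X)$, the compact set $\varphi(\Gamma)$ consists of nonsingular matrices, and

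$$|x-B^{-1}F(x)-x_*|=|(I-B^{-1}J_*)(x-x_*)-B^{-1}g(x)|\le r|x-x_*| \tag{2.4}$$

whenever $B\in\varphi(\Gamma)$ and $|x-x_*|\le\eta$. As $\Psi$ is continuous and $\Psi(x_*,E_*)=1$, we can choose $\varepsilon\le\eta$ and $\delta$ so that $\Psi(x_0,E_0)\le1+\eta^2$.

Suppose that the first $k\ge0$ steps are defined and satisfy (2.3). By Lemma 2.1,

$$1+\|E_j-E_*\|^2\le\Psi(x_j,E_j)\le1+\eta^2\qquad(j\le k).$$

Thus $(x_i,E_j)\in\Gamma$ for all $i,j\le k$, and $B_k\in\varphi(\Gamma)$. By (2.4), either $x_k=x_*$, or the next step is defined and satisfies (2.3). All the assertions follow by induction. $\square$

The term $\frac12\|E_+-E\|^2$ gives the ideal rate. Nothing is now assumed about the distance from $(x_0,E_0)$ to $(x_*,E_*)$.

**Theorem 2.3.** *Let the iteration (2.1)–(2.2) be well defined and satisfy (2.3) for some $r\in(0,1)$.*

(a) *The sequence $E_k$ is bounded, and $\sum_k\|E_{k+1}-E_k\|^2<\infty$.*

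(b) *If $(B_k-B_*)s_k=o(|s_k|)$, then $e_{k+1}=Te_k+o(|e_k|)$, and consequently*

$$\limsup_{k\to\infty}\frac{|e_{k+1}|}{|e_k|}=\limsup_{k\to\infty}\frac{|Te_k|}{|e_k|}\le r_* . \tag{2.5}$$

(c) *Suppose that the closure of $\{(x_k,E_k):k\ge0\}$ lies in $\mathcal O$. Then $\varphi(x_k,E_k)$ and $B_k$ both differ from $\varphi(x_{k+1},E_{k+1})$ by $o(1)$. If also*

$$[\varphi(x_{k+1},E_{k+1})-B_*]s_k=o(|s_k|), \tag{2.6}$$

*then (2.5) holds.*

*Proof.* (a) Once $x_k\in\Omega_0$, Lemma 2.1 gives (1.1). Hence $\Psi(x_k,E_k)$ is bounded, and the series converges by telescoping.

(b) This is the computation of Dennis and Moré. From $B_ks_k=-J_*e_k-g(x_k)$ we obtain

$$e_{k+1}-Te_k=s_k+B_*^{-1}J_*e_k=-B_*^{-1}\bigl[(B_k-B_*)s_k+g(x_k)\bigr].$$

The right side is $o(|e_k|)$, because $|s_k|\le2|e_k|$.

(c) The closure is compact by (a), so $\varphi$ is uniformly continuous on a neighborhood of it. Again by (a), $(x_i,E_j)-(x_{k+1},E_{k+1})\to0$ for $i,j\in\{k-1,k\}$. This proves the first claim, and shows that (2.6) implies the hypothesis of (b). $\square$

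Theorem 2.2 contains [11, Theorem 2.1], and Theorem 2.3 contains [11, Theorems 2.2–2.5]. Together they give [11, Theorem 2.6].

## 3. LOCAL CONVERGENCE OF THE DIRECT METHODS

We describe the Dennis–Walker update for a general secant equation $Ma=b$, so that it also serves in §4.

Let $X=\mathbb R^{n\times n}$, let $C:\Omega\to X$ be continuous, and let $\mathcal A\subset X$ be a linear manifold with parallel subspace $\mathcal S$. For distinct $x,z\in\Omega$ we are given a norm $\|\cdot\|_{xz}$ on $X$ and vectors $a=a(x,z)\ne0$ and $b=b(x,z)$. Put

$$Q=\{M:Ma=b\},\qquad\mathcal N=\{M:Ma=0\}.$$

Let $V(x,z)$ consist of the points of $\mathcal A$ nearest to $Q$ in the norm $\|\cdot\|_{xz}$. The sets $\mathcal A$ and $Q$ need not meet. The update is

$$A_{k+1}=P_{x_kx_{k+1}}(A_k). \tag{3.1}$$

The structure of $V(x,z)$, due to Dennis and Schnabel [6], can be seen as follows. Fix $M_0\in Q$, and let $\Pi$ be the projector onto $\mathcal N^\perp$ along $\mathcal N$. The distance from $A$ to $Q$ is $\|\Pi(A-M_0)\|_{xz}$, and minimizing it over $\mathcal A$ is a linear least squares problem. Its normal equations are $\Pi(A-M_0)\in\mathcal S^\perp$, and its solution set $V(x,z)$ is a linear manifold parallel to $\mathcal S\cap\ker\Pi=\mathcal S\cap\mathcal N$. Hence $A_+=P_{xz}(A)$ is characterized by

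$$A_+\in\mathcal A,\qquad\Pi(A_+-M_0)\in\mathcal S^\perp,\qquad A_+-A\in\mathcal S^\perp+\mathcal N^\perp. \tag{3.2}$$

In particular, *the update depends on the norm only through the subspaces $\mathcal S^\perp$ and $\mathcal N^\perp$.*

A *weight* is a symmetric positive definite matrix $W$. It defines the scalar product $\langle M,M'\rangle_W=\operatorname{tr}(W^{-1}MW^{-1}M'^T)$ and the norm $\|\cdot\|_W$.

Fix $A_*\in X$ and $p>0$. The next two assumptions correspond to Assumptions 3 and 4. Their bounds are required for distinct $x,z$ near $x_*$, with constants $c_1,\alpha\ge0$.

**Assumption DW3.** $\|A_*-P_{xz}(A_*)\|\le c_1\sigma^p$.

**Assumption DW4.** One of the following holds.

- *Fixed scale.* $\|\cdot\|_{xz}=\|\cdot\|$ for all $x,z$.
- *Rescaling.* For a given vector $v=v(x,z)$, call a weight $W$ *admissible* if $Wa=v$. The norm $\|\cdot\|_{xz}$ comes from an admissible weight, and all admissible weights give the same orthogonal projector onto $\mathcal S$. The norm $\|\cdot\|$ comes from a fixed weight $W_*$, and $|v-W_*a|\le\alpha|a|\sigma^p$.

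For every $G\in V(x,z)$ we have $A_*-P_{xz}(A_*)=(I-P_{\mathcal S\cap\mathcal N})(A_*-G)$, where $P_{\mathcal S\cap\mathcal N}$ is the orthogonal projector for $\|\cdot\|_{xz}$. Thus DW3 is the common form of Assumptions DF3, DR3, IF3 and IR3 of [11]; the choice of norm is discussed in the remark below. The rescaling case of DW4 covers DR4 and IR4.

**Lemma 3.1.** *Assume DW3 and DW4. Without changing $V(x,z)$ or $P_{xz}$, the norms $\|\cdot\|_{xz}$ can be chosen so that Assumptions 3 and 4 hold with $E_*=A_*$. Moreover, if $x_k\to x_*$, the matrices $A_k$ satisfy (3.1), and $a_k=a(x_k,x_{k+1})$, then*

$$[C(x_{k+1})+A_{k+1}-C(x_*)-A_*]\,a_k=o(|a_k|). \tag{3.3}$$

*Proof.* Assumption 3 holds with $G=P_{xz}(A_*)$. Any two matrices of $V(x_k,x_{k+1})$ agree on $a_k$, so

$$(A_{k+1}-A_*)a_k=\bigl(P_{x_kx_{k+1}}(A_*)-A_*\bigr)a_k=o(|a_k|).$$

Since $C$ is continuous, (3.3) follows.

Assumption 4 needs proof only in the rescaling case. For an admissible weight $W$ and $h\in\mathbb R^n$,

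$$\langle M,hv^T\rangle_W=h^TW^{-1}Ma .$$

This vanishes for all $h$ exactly when $M\in\mathcal N$. So $\mathcal N^\perp=\{hv^T:h\in\mathbb R^n\}$ does not depend on $W$. Neither does $\mathcal S^\perp$, the kernel of the projector onto $\mathcal S$. By (3.2), all admissible weights give the same map $P_{xz}$, and hence the same range $V(x,z)$. (This independence was observed in [7].)

As in [11], we now select an admissible weight close to $W_*$. Put $d=v-W_*a$. Let $U$ be a Householder reflection, or the identity, with $|d|_2\,Ua=|a|_2\,d$, and set

$$H=W_*+\frac{|d|_2}{|a|_2}\,U .$$

Then $H$ is symmetric, $Ha=v$, and $H-W_*=O(\sigma^p)$. So $H$ is an admissible weight when $x,z$ lie in a small ball about $x_*$, and there we take $\|\cdot\|_{xz}=\|\cdot\|_H$.

The quantity $\|M\|_H$ is a smooth function of the weight $H$ and of $M\ne0$. Therefore $\|M\|_H=1+O(\sigma^p)$ uniformly on the compact sphere $\|M\|_{W_*}=1$. On a small enough ball, this gives Assumption 4 with $q=p$. $\square$

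The *direct method* uses (3.1) with $a=z-x$, together with

$$x_{k+1}=x_k-B_k^{-1}F(x_k),\quad B_0=C(x_0)+A_0,\quad B_{k+1}\in\{C(x_i)+A_j:i,j\in\{k,k+1\}\}.$$

In [11], $b$ is written $y(x,z)$, the matrix $A_*$ is the projection of $J_*-C(x_*)$ onto $\mathcal A$, and $W_*=J_*$ in the rescaling case. We do not need these particular choices.

**Assumption D2.** $B_*=C(x_*)+A_*$ is nonsingular, and $T=I-B_*^{-1}J_*$ satisfies $|T|\le r_*<1$.

**Theorem 3.2.** *Under Assumptions 1, D2, DW3 and DW4, the direct method is an instance of (2.1)–(2.2) satisfying Assumptions 1–4, and the following hold.*

(a) *For every $r\in(r_*,1)$, if $|e_0|$ and $|A_0-A_*|$ are small enough, then the iteration is well defined, (2.3) holds, and $B_k$ and $B_k^{-1}$ are bounded.*

(b) *Every well-defined sequence that satisfies (2.3) for some $r\in(0,1)$ satisfies (2.5).*

*Proof.* Take $E_k=A_k$, $\mathcal O=\Omega\times X$ and $\varphi(x,A)=C(x)+A$. Assumption 2 is D2, and Lemma 3.1 supplies Assumptions 3 and 4. Part (a) is then Theorem 2.2. Part (b) is Theorem 2.3(c): the closure condition holds because $x_k\to x_*\in\Omega$, and (2.6) is (3.3). $\square$

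This contains [11, Theorems 3.1–3.4].

*Remark.* In the rescaling case, [11] states the bound DW3 in the norm $\|\cdot\|_{xz}$, and uses it after replacing the weight by one close to $W_*$. For such weights the two forms are equivalent up to a constant. More generally, the weighted form implies DW3 whenever the weights are bounded near $x_*$, since the Frobenius norm of $M$ is at most $\lambda_{\max}(W)\|M\|_W$.

With unrestricted weights, the weighted form would not suffice. Take $F(x)=x$ on $\mathbb R^2$, $|\cdot|=|\cdot|_2$, $C=0$, $\mathcal A=X$ and $A_*=W_*=I$, so that $r_*=0$. Let $a^\perp$ be $a$ rotated counterclockwise by a right angle. Choose

$$v=a,\qquad b=a+a^\perp,\qquad Wa=a,\qquad Wa^\perp=\sigma^{-2}a^\perp .$$

Then DW4 holds, and $P_{xz}(A)=A+(b-Aa)a^T/a^Ta$, so $\|A_*-P_{xz}(A_*)\|_W=\sigma$. Start from $x_0=(\varepsilon,0)^T$ and $A_0=(1+\delta)I$, with $\varepsilon>0$ and $0<\delta<1$, and take $B_1=A_1$. Then

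$$x_1=\frac{\delta x_0}{1+\delta},\qquad A_1=\begin{pmatrix}1&0\\1&1+\delta\end{pmatrix},\qquad |x_2|=\frac{|x_1|}{1+\delta}.$$

So (2.3) fails for $r=\frac12$, however small $\varepsilon$ and $\delta$ are.

## 4. LOCAL CONVERGENCE OF THE INVERSE METHODS

In the *inverse method*, $C(x)+A$ approximates the inverse of the Jacobian. One uses (3.1) with a given vector $a=y(x,z)\ne0$, typically $F(z)-F(x)$, together with

$$x_{k+1}=x_k-K_kF(x_k),\quad K_0=C(x_0)+A_0,\quad K_{k+1}\in\{C(x_i)+A_j:i,j\in\{k,k+1\}\}.$$

In [11], $b$ and $v$ are written $w(x,z)$ and $u(x,z)$, and $A_*$ is a projection of $J_*^{-1}-C(x_*)$ onto $\mathcal A$. Assumption IR4 there corresponds to $W_*=J_*^{-1}$. We put $y_k=y(x_k,x_{k+1})$.

**Assumption I2.** With $K_*=C(x_*)+A_*$, the matrix $T=I-K_*J_*$ satisfies $|T|\le r_*<1$.

**Theorem 4.1.** *Under Assumptions 1, I2, DW3 and DW4, the inverse method with nonsingular $K_k$ is an instance of (2.1)–(2.2) satisfying Assumptions 1–4, and the following hold.*

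(a) *For every $r\in(r_*,1)$, if $|e_0|$ and $|A_0-A_*|$ are small enough, then the iteration is well defined, (2.3) holds, each $K_k$ is nonsingular, and $K_k$ and $K_k^{-1}$ are bounded.*

(b) *Let a well-defined sequence with $K_k=C(x_k)+A_k$ satisfy (2.3) for some $r\in(0,1)$. If the inverses $K_k^{-1}$ exist and are bounded, and*

$$K_*y_k=s_k+o(|s_k|), \tag{4.1}$$

*then (2.5) holds.*

*Proof.* Take $E_k=A_k$ and

$$\mathcal O=\{(x,A)\in\Omega\times X:\det(C(x)+A)\ne0\},\qquad\varphi(x,A)=(C(x)+A)^{-1},$$

so that $B_k=K_k^{-1}$. By I2, $K_*J_*$ is nonsingular, and hence so is $K_*$. Thus Assumption 2 holds with $B_*=K_*^{-1}$. Lemma 3.1 supplies Assumptions 3 and 4, and (a) is Theorem 2.2.

For (b) we apply Theorem 2.3(c). The closure condition holds because a limit of matrices with bounded inverses is nonsingular. By (4.1), $y_k=B_*s_k+o(|s_k|)$, and in particular $|y_k|=O(|s_k|)$. So (3.3) and (4.1) give

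$$K_{k+1}y_k=K_*y_k+o(|y_k|)=s_k+o(|s_k|).$$

Multiplying by the bounded matrices $B_{k+1}$, we obtain

$$B_{k+1}s_k=y_k+o(|s_k|)=B_*s_k+o(|s_k|),$$

which is (2.6). $\square$

This contains [11, Theorems 4.1–4.4]. The bound on $|K_k|$ assumed there for the ideal rate is not needed.
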